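\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\UU}{\mathsf{U}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\etr}{\mathrm{etr}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\qd}{\mathrm{qd}}
\newcommand{\eps}{\varepsilon}
\journal{}
\begin{document}

\begin{frontmatter}
\title{A Product Formula for the Distribution of the Noncentral Complex Roy's Largest Root Statistic via the Quotient--Difference Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We express the distribution function of the noncentral complex Roy's largest root statistic as a finite product whose factors are generated by a recurrence on positive numbers. The noncentrality matrix may have any rank and repeated eigenvalues, and no zonal polynomials, linearization coefficients or determinants have to be evaluated. With dimension $m$, degrees of freedom $n$ and $p$, and $s=\min\{m,n\}$, the formula takes $O(s^2p)$ arithmetic operations. We prove that its relative error in floating-point arithmetic is $O(s^2p)$ units of roundoff, uniformly in the argument and in the noncentrality. A companion product gives the upper tail with high relative accuracy at polynomial cost. Both products extend to unequal covariance matrices when the means lie in one eigenspace.
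\end{abstract}
\end{frontmatter}

\section{Introduction}
Roy's test in the multivariate analysis of variance (MANOVA) rejects when the largest eigenvalue $\ell_1$ of a Beta matrix is large. In the complex case, which arises in signal detection, its power depends on the dimension $m$, the hypothesis and error degrees of freedom $n$ and $p\ge m$, and the noncentrality matrix $\Omega$. Throughout, we write
\[
s=\min\{m,n\},\qquad a=|m-n|,\qquad r=p-m .
\]

James \cite{james} obtained the joint density of the eigenvalues. For $\Omega=O$, methods for computing the distribution of $\ell_1$ were given by Chiani \cite{chiani} and Forrester and Kumar \cite{fk}. For $\Omega$ of rank one, Dharmawansa et al.\ \cite{dns} proposed an approximation. Shimizu and Hashiguchi \cite{sh} derived, for general $\Omega$, an infinite series with terms of both signs, which involves the linearization coefficients of complex zonal polynomials. They evaluated it for rank one by Pieri's formula and left its evaluation under general alternatives open.

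Two other exact representations cover every rank. The first is a determinant of order $s$, with integrals of confluent hypergeometric functions as entries, divided by a Vandermonde determinant; see equation (12) of Dharmawansa et al.\ \cite{daes}, and Kang and Alouini \cite{ka} for earlier formulas of this type. The second is a finite series of positive terms, of the kind introduced by Khatri \cite{khatri}. However, the determinant can be exponentially ill-conditioned in $s$ (Remark~\ref{rem:hilbert}), and the finite series has $\binom{r+s}{s}$ terms. In both cases a small upper tail probability is obtained by subtraction from one.

In this study, we remove these three difficulties. We prove that, for every $\Omega$,
\[
\Pr(\ell_1<x)=x^{mn}\etr\{-(1-x)\Omega\}\prod_{h=0}^{r-1}\prod_{k=1}^{s}(1+\gamma_{k,h+s-k})
=\prod_{h=r}^{\infty}\prod_{k=1}^{s}\frac{1}{1+\gamma_{k,h+s-k}},
\]
where the positive numbers $\gamma_{k,h}$ do not depend on $p$ and come from a recurrence without subtraction. To our knowledge, this is the first evaluation of the noncentral distribution with both polynomial cost and a proved relative error bound in fixed precision. In Section~\ref{sec:2}, we introduce the recurrence. Section~\ref{sec:3} derives the product formula, a truncation bound and the extension to unequal covariance matrices. In Section~\ref{sec:4}, we bound the cost and the rounding error in both tails.

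\section{Quotient--difference transformation of products of bidiagonal matrices}
\label{sec:2}
This section collects the algebraic identities that take the place of the linearization of zonal polynomials. Sequences and infinite matrices are indexed by $h=0,1,\dots$. Let $\UU(q)$ be the upper bidiagonal matrix with $(h,h)$ entry $q_h$ and $(h,h+1)$ entry $1$. Let $\LL(e)$ be the lower bidiagonal matrix with $(h,h)$ entry $1$ and $(h+1,h)$ entry $e_h$. The leading principal minor of order $t$ of a matrix $T$ is denoted by $|T|_t$, with $|T|_0=1$. Note that $|\LL(e)T|_t=|T|_t$.

Let $\delta\ge0$, and let $q$ and $e$ be positive sequences, except that $q_0=0$ is allowed. The \emph{sweep} $(q',e')=\qd_\delta(q,e)$ is defined by $d_0=q_0+\delta$ and
\begin{align}
\label{sweep}
q'_h=d_h+e_h,\qquad w_h=\frac{q_{h+1}}{q'_h},\qquad e'_h=e_hw_h,\qquad d_{h+1}=d_hw_h+\delta .
\end{align}
This is the differential form of the quotient--difference algorithm of Rutishauser \cite{rut}, studied by Fernando and Parlett \cite{fp}. In eigenvalue computations the shift $\delta$ is subtracted, whereas here it is added.

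\begin{lemma}
\label{lem:sweep}
The sequences $q'$ and $e'$ are positive, and $\UU(q)\LL(e)+\delta I=\LL(e')\UU(q')$.
\end{lemma}
\begin{proof}
Positivity follows by induction. Both matrices are tridiagonal with ones on the superdiagonal. The other entries agree because $e'_hq'_h=q_{h+1}e_h$, $q'_0=q_0+e_0+\delta$, and $q'_{h+1}+e'_h=(d_h+e_h)w_h+e_{h+1}+\delta=q_{h+1}+e_{h+1}+\delta$.
\end{proof}

Given positive sequences $q^{1,0},\dots,q^{s,0}$ and $\eps$, put $e^{0,j}=\eps$ and
\begin{align}
\label{array}
(q^{i,j},e^{i,j})=\qd_0(q^{i,j-1},e^{i-1,j}),\qquad 1\le i,j\le s .
\end{align}
Similar arrays underlie the geometric Robinson--Schensted--Knuth correspondence of Noumi and Yamada \cite{ny}. Let $d^{i,j}$ be the sequence $d$ of the sweep \eqref{array}, and define
\begin{align}
\label{gamma}
\gamma_{k,h}=\frac{d^{k,k}_h}{e^{k-1,k}_h}>0,\qquad
D_{ij}(t)=\bigl|\UU(q^{i,0})\cdots\UU(q^{1,0})\,\LL(\eps)^j\bigr|_t .
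\end{align}

\begin{lemma}
\label{lem:array}
For $0\le i,j\le s$, we have $D_{ij}(t)=\prod_{k=1}^{i}\prod_{h<t}q^{k,j}_h$. Moreover, for every $h$,
\[
\prod_{k=1}^{s}\frac{q^{k,s}_h}{\eps_{h+k-1}}=\prod_{k=1}^{s}(1+\gamma_{k,h+s-k}).
\]
\end{lemma}
\begin{proof}
Applying Lemma~\ref{lem:sweep} to adjacent factors $ij$ times, we obtain
\[
\UU(q^{i,0})\cdots\UU(q^{1,0})\LL(\eps)^j=\LL(e^{i,1})\cdots\LL(e^{i,j})\,\UU(q^{i,j})\cdots\UU(q^{1,j}),
\]
which gives the first claim. From \eqref{sweep} with $\delta=0$,
\begin{align}
\label{de}
d^{k,k}_h=\frac{\prod_{l\le h}q^{k,k-1}_l}{\prod_{l<h}q^{k,k}_l},\qquad
e^{k-1,k}_h=\eps_h\prod_{i<k}\frac{q^{i,k-1}_{h+1}}{q^{i,k}_h}.
\end{align}
Put $\xi_k(h)=\prod_{i=1}^{k}q^{i,k}_h/\eps_{h+i-1}$, with $\xi_0=1$. Then
$1+\gamma_{k,h}=q^{k,k}_h/e^{k-1,k}_h=\xi_k(h)/\xi_{k-1}(h+1)$. After $h$ is replaced by $h+s-k$, the product over $k$ telescopes to $\xi_s(h)$.
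\end{proof}

We next choose the sequences $q^{i,0}$. Let $P^{(a)}_h(\omega)=h!\,L^{(a)}_h(-\omega)$, where $L_h^{(a)}$ is the Laguerre polynomial. It is monic of degree $h$, and
\begin{align}
\label{laguerre}
\sum_{h=0}^\infty P^{(a)}_h(\omega)\frac{z^h}{h!}=(1-z)^{-a-1}\exp\Bigl(\frac{\omega z}{1-z}\Bigr).
\end{align}
For $0=\omega_0\le\omega_1\le\dots\le\omega_s$, let $f_i(h)$ be the divided difference of $P^{(a)}_h$ at $\omega_1,\dots,\omega_i$. Thus $f_i(h)=0$ for $h<i-1$, and $f_i(i-1)=1$. For any sequence $f$, let $f^*$ be the column vector with entries $(-1)^hf(h)$. Define
\begin{align}
\label{init}
q^{(0)}_h=h+a,\quad e^{(0)}_h=h+1,\qquad
(q^{(i)},e^{(i)})=\qd_{\omega_i-\omega_{i-1}}(q^{(i-1)},e^{(i-1)}),\quad 1\le i\le s .
\end{align}
These sweeps carry out Christoffel transformations of the Laguerre weight, as in Galant \cite{galant}.

\begin{lemma}
\label{lem:annih}
With $q^{i,0}=q^{(i)}$, we have
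\begin{align}
\label{annih}
\UU(q^{s,0})\cdots\UU(q^{1,0})f_i^*=0,\qquad i=1,\dots,s .
\end{align}
\end{lemma}
\begin{proof}
Write $\UU_k=\UU(q^{(k)})$, $\LL_k=\LL(e^{(k)})$ and $J=\UU_0\LL_0$. Row $h$ of $J$ has the entries $h(h+a)$, $2h+a+1$ and $1$. The three-term recurrence
\[
P^{(a)}_{h+1}=(\omega+2h+a+1)P^{(a)}_h-h(h+a)P^{(a)}_{h-1}
\]
therefore says that $J+\omega I$ annihilates $((-1)^hP^{(a)}_h(\omega))_h$. Hence $\prod_{l=1}^{s}(J+\omega_lI)f_i^*=0$ for distinct $\omega_l$, and by continuity for all $\omega_l$. By Lemma~\ref{lem:sweep}, $\UU_k\LL_k+(\omega_{k+1}-\omega_k)I=\LL_{k+1}\UU_{k+1}$. Thus, for $k<i$,
\begin{align}
\label{step}
\prod_{l=k+1}^{i}\{\UU_k\LL_k+(\omega_l-\omega_k)I\}
=\LL_{k+1}\Bigl[\prod_{l=k+2}^{i}\{\UU_{k+1}\LL_{k+1}+(\omega_l-\omega_{k+1})I\}\Bigr]\UU_{k+1}.
\end{align}
Iteration gives $\prod_{l=1}^{i}(J+\omega_lI)=\LL_1\cdots\LL_i\UU_i\cdots\UU_1$. We take $i=s$ and use that each $\LL_k$ is injective.
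\end{proof}

\section{Exact distribution of the largest root as a product}
\label{sec:3}
Let $X$ be an $m\times n$ complex Gaussian matrix with mean $M$ and independent columns of covariance $\Sigma$. Then $A_1=XX^H\sim CW_m(n,\Sigma,\Omega)$ with $\Omega=\Sigma^{-1}MM^H$. Let $A_2\sim CW_m(p,I_m)$, $p\ge m$, be independent of $A_1$, and let $\ell_1$ be the largest eigenvalue of $B=(A_1+A_2)^{-1/2}A_1(A_1+A_2)^{-1/2}$. Except in Corollary~\ref{cor:cov}, we take $\Sigma=I_m$. We list the $s$ largest eigenvalues of $\Omega$ in \emph{increasing} order as $\theta_1\le\dots\le\theta_s$; any others are zero. Fix $0<x<1$ and put
\begin{align}
\label{param}
\rho=1-x,\qquad \tau=\frac{1-x}{x},\qquad \omega_i=x\theta_i,\qquad \eps_h=\frac{h+1}{1-x}.
\end{align}
We write $F_r$ for $\Pr(\ell_1<x)$ when $p=m+r$, and $\bar F_r=1-F_r$.

Let $C_\kappa$ be the complex zonal polynomial of a partition $\kappa$ of $k$, normalized by $\sum_{\kappa\vdash k}C_\kappa(S)=(\tr S)^k$. It is a positive multiple of the Schur polynomial $\mathcal S_\kappa$. We use three known formulas. For a positive semidefinite matrix $S$,
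\begin{align}
\label{khatri}
\Pr(A_2>S)=\etr(-S)\sum_{k\ge0}\ \sum_{\kappa\vdash k,\ \kappa_1\le r}\frac{C_\kappa(S)}{k!};
\end{align}
see Ratnarajah et al.\ \cite{rva} for $S>0$, from which the singular case follows by continuity, and Khatri \cite{khatri} for the real analogue. For Hermitian $s\times s$ matrices $S$ and $T$ with eigenvalues $y_i$ and $t_j$, and the Haar probability measure $dQ$ on the unitary group,
\begin{align}
\label{hciz}
\int\etr(SQTQ^H)\,dQ=\sum_{k\ge0}\sum_{\kappa\vdash k}\frac{C_\kappa(S)\,\mathcal S_\kappa(T)}{k!\,\mathcal S_\kappa(I_s)}
=\Bigl(\prod_{i<s}i!\Bigr)\frac{\det[\exp(y_it_j)]}{\Delta(y)\Delta(t)},
\end{align}
where $\kappa$ has at most $s$ parts and $\Delta(y)=\prod_{i<j}(y_j-y_i)$. These two equalities are in James \cite{james} and Itzykson and Zuber \cite{iz}, respectively.

For sequences $f_1,\dots,f_s$, define the $s\times s$ matrix
\[
N_t=\Bigl[\sum_{h<t}\frac{\rho^h}{h!}f_i(h)\binom{h}{j-1}\Bigr]_{i,j=1}^{s}.
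\]

\begin{proposition}
\label{prop:det}
With the sequences $f_i$ of Section~\ref{sec:2},
\[
F_0=x^{mn}\etr(-\rho\Omega),\qquad F_r=F_0\,\frac{\det N_{s+r}}{\det N_s}.
\]
\end{proposition}
\begin{proof}
The event $\ell_1<x$ is the event $A_2>\tau A_1$. By \eqref{khatri},
\begin{align}
\label{pi}
F_r=\sum_{\kappa_1\le r}\pi_\kappa,\qquad \pi_\kappa=\frac{1}{k!}\mathrm E[\etr(-W)C_\kappa(W)],\qquad W=\tau X^HX .
\end{align}
The $\pi_\kappa$ are nonnegative, sum to one, and vanish if $\kappa$ has more than $s$ parts. They depend on $X$ only through its singular values. Replacing $X$ by $X^H$ if necessary, we may therefore assume $n=s$ in computing them.

For $Z=\mathrm{diag}(z_1,\dots,z_s)$ with $0\le z_j<1$, the first equality in \eqref{hciz} gives
\[
\Psi(Z):=\sum_\kappa\pi_\kappa\frac{\mathcal S_\kappa(Z)}{\mathcal S_\kappa(I_s)}=\int\mathrm E\,\etr\{-WQ(I_s-Z)Q^H\}\,dQ .
\]
A Gaussian row vector $y$ with mean $\mu$ and covariance $\sigma I_s$ satisfies, for $T\ge0$,
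\begin{align}
\label{gauss}
\mathrm E\exp(-yTy^H)=\det(I_s+\sigma T)^{-1}\exp\{-\mu T(I_s+\sigma T)^{-1}\mu^H\}.
\end{align}
Put $\zeta_j=\rho z_j/(1-\rho z_j)$. Then
\[
1+\tau(1-z_j)=\frac{1-\rho z_j}{x},\qquad \frac{\tau(1-z_j)}{1+\tau(1-z_j)}=\rho-x\zeta_j .
\]
Applying \eqref{gauss} to the $m$ independent rows of $X$, we obtain
\begin{align}
\label{psi}
\Psi(Z)=x^{mn}\etr(-\rho\Omega)\prod_{j=1}^{s}(1-\rho z_j)^{-m}\int\etr\{xM^HM\,Q\,\mathrm{diag}(\zeta)\,Q^H\}\,dQ .
\end{align}
Setting $Z=O$ gives the value of $F_0=\pi_\emptyset$.

Now use the second equality in \eqref{hciz}. Division by $\Delta(\omega)$ turns the rows of $\det[\exp(\omega_i\zeta_j)]$ into divided differences, and in this form the formula also holds for repeated $\omega_i$. Since $\Delta(\zeta)\propto\Delta(z)\prod_j(1-\rho z_j)^{1-s}$, equation \eqref{laguerre} yields
\[
\Delta(z)\Psi(Z)\propto\det\Bigl[\sum_{h=0}^\infty f_i(h)\frac{(\rho z_j)^h}{h!}\Bigr]_{i,j=1}^s .
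\]
Put $h_l=\kappa_{s+1-l}+l-1$, so that $0\le h_1<\dots<h_s$. Then $\Delta(z)\mathcal S_\kappa(Z)=\det[z_j^{h_l}]$ and $\mathcal S_\kappa(I_s)=\det[\binom{h_l}{j-1}]$. Comparing the coefficients of $z_1^{h_1}\cdots z_s^{h_s}$, we have
\[
\pi_\kappa=c_0\det\Bigl[\frac{\rho^{h_l}}{h_l!}f_i(h_l)\Bigr]\det\Bigl[\binom{h_l}{j-1}\Bigr],
\]
with $c_0$ independent of $\kappa$ and $r$. The condition $\kappa_1\le r$ means $h_s<s+r$. Hence $F_r=c_0\det N_{s+r}$ by the Cauchy--Binet formula, and the case $r=0$ determines $c_0$.
\end{proof}

The next proposition replaces this dense determinant by a minor of a product of positive bidiagonal matrices.

\begin{proposition}
\label{prop:band}
Let $f_1,\dots,f_s$ be any sequences with $f_i(h)=0$ for $h<i-1$ and $f_i(i-1)=1$. Let $q^{1,0},\dots,q^{s,0}$ be positive sequences satisfying \eqref{annih}, and let $\eps$ be as in \eqref{param}. Then
\[
\frac{\det N_{s+r}}{\det N_s}=\frac{D_{ss}(r)}{\prod_{h<r}\eps_h\eps_{h+1}\cdots\eps_{h+s-1}} .
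\]
\end{proposition}
\begin{proof}
Assume $r\ge1$. Let $\Phi$ and $V$ be the $(s+r)\times s$ matrices with entries $(-1)^hf_i(h)$ and $(-\rho)^h\binom{h}{j-1}/h!$, so that $N_{s+r}^\top=V^\top\Phi$. Let $Y$ be the leading $r\times(s+r)$ block of $\UU(q^{s,0})\cdots\UU(q^{1,0})$, and let $T$ be the leading $(s+r)\times r$ block of $\LL(\eps)^s$. These blocks contain all nonzero entries of the first $r$ rows and the first $r$ columns, respectively. Hence $\det(YT)=D_{ss}(r)$ and $Y\Phi=0$.

Right multiplication by $\LL(\eps)$ maps the row vector $((-\rho)^hv(h)/h!)_h$ to the vector of the same form with $v(h)-v(h+1)$ in place of $v(h)$. This lowers the degree of a polynomial $v$, so $V^\top T=0$.

Split the index set into $\{0,\dots,s-1\}$ and $\{s,\dots,s+r-1\}$, and mark the corresponding blocks by $0$ and $1$. The blocks $\Phi_0$, $V_0$, $Y_1$ and $T_1$ are triangular and invertible, with $\det Y_1=1$ and $\det T_1=\prod_{h<r}\eps_h\cdots\eps_{h+s-1}$. The relations $Y\Phi=0$ and $V^\top T=0$ give
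\[
\Phi_1\Phi_0^{-1}=-Y_1^{-1}Y_0,\qquad (V_0^\top)^{-1}V_1^\top=-T_0T_1^{-1}.
\]
Therefore
\[
\frac{\det(V^\top\Phi)}{\det(V_0^\top\Phi_0)}=\det(I_s+T_0T_1^{-1}Y_1^{-1}Y_0)=\det(I_r+Y_1^{-1}Y_0T_0T_1^{-1})=\frac{\det(YT)}{\det Y_1\det T_1}.\qedhere
\]
\end{proof}

Combining the two propositions with the lemmas of Section~\ref{sec:2} gives the main result. It covers both the singular case $m>n$ of \cite[Theorem 1]{sh} and the nonsingular case.

\begin{theorem}
\label{thm:main}
Let $A_1\sim CW_m(n,I_m,\Omega)$ and $A_2\sim CW_m(p,I_m)$ be independent, with $n\ge1$, $p\ge m$ and $\Omega$ of any rank. Let $0<x<1$. With the parameters \eqref{param}, compute $q^{i,0}=q^{(i)}$ from \eqref{init}, and then $q^{i,j}$ and $\gamma_{k,h}$ from \eqref{array} and \eqref{gamma}. These numbers are positive and do not depend on $p$, and
\begin{align}
\label{main1}
\Pr(\ell_1<x)&=x^{mn}\etr\{-(1-x)\Omega\}\prod_{h=0}^{r-1}\prod_{k=1}^{s}\frac{q^{k,s}_h}{\eps_{h+k-1}}\\
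\label{main2}
&=x^{mn}\etr\{-(1-x)\Omega\}\prod_{h=0}^{r-1}\prod_{k=1}^{s}(1+\gamma_{k,h+s-k})\\
\label{main3}
&=\prod_{h=r}^{\infty}\prod_{k=1}^{s}\frac{1}{1+\gamma_{k,h+s-k}} .
\end{align}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:annih}, Proposition~\ref{prop:band} applies to the ratio in Proposition~\ref{prop:det}. The two claims of Lemma~\ref{lem:array} then give \eqref{main1} and \eqref{main2}. It follows that, for $R\ge r$,
\begin{align}
\label{ratio}
\frac{F_r}{F_R}=\prod_{h=r}^{R-1}\prod_{k=1}^{s}\frac{1}{1+\gamma_{k,h+s-k}} .
\end{align}
By \eqref{pi}, $F_R\to1$ as $R\to\infty$, which proves \eqref{main3}.
\end{proof}

The form \eqref{main3} is suited to small upper tail probabilities. It can be truncated at a point that depends on neither $x$ nor $\Omega$.

\begin{corollary}
\label{cor:trunc}
Let $l\ge1$ be an integer and $R=l(sr+1)$. Let $G=1-F_r/F_R$, with the ratio given by \eqref{ratio}. Then $0\le\bar F_r-G\le\bar F_r^{\,l}$.
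\end{corollary}
\begin{proof}
We have $\bar F_r-G=\bar F_RF_r/F_R\in[0,\bar F_R]$. Let $K$ have the distribution $\Pr(K=k)=\sum_{\kappa\vdash k}\pi_\kappa$. Since $\kappa_1\le k\le s\kappa_1$, equation \eqref{pi} gives
\[
\bar F_R\le\Pr(K\ge R),\qquad \Pr(K\ge sr+1)\le\bar F_r .
\]
Taking $Z=zI_s$ in \eqref{psi} shows that $\Pr(K=k)=F_0\,\rho^kL_k^{(\alpha)}(-y)$, where $\alpha=mn-1$ and $y=x\,\tr\Omega$. Now $L^{(\alpha)}_k(-y)=\sum_i\binom{k+\alpha}{i}b_i$, where $b_i=y^{i-\alpha}/(i-\alpha)!$ for $i\ge\alpha$ and $b_i=0$ otherwise. Walkup \cite{walkup} proved that the binomial convolution of two nonnegative log-concave sequences without internal zeros is log-concave. Applied to $(b_i)$ and the constant sequence $1$, this shows that $\Pr(K=k)$ is log-concave in $k$. Hence so is $\Pr(K\ge k)$, which equals $1$ at $k=0$. Therefore $\Pr(K\ge R)\le\Pr(K\ge sr+1)^l$.
\end{proof}

The method also allows $A_1$ and $A_2$ to have different covariance matrices. With $M=O$, the following result gives the power of Roy's test of equality of two covariance matrices under an arbitrary alternative, for $m\ge n$.

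\begin{corollary}
\label{cor:cov}
Let $p\ge m\ge n$ and $A_1\sim CW_m(n,\Sigma,\Omega)$, where $\Sigma>0$ and $\Sigma M=M$. Then \eqref{main1}--\eqref{main3} hold with $x^{mn}$ replaced by $\det(I_m+\tau\Sigma)^{-n}$ and with the positive sequences $q^{1,0},\dots,q^{s,0}$ constructed in the proof by at most $mn$ sweeps.
\end{corollary}
\begin{proof}
Here $s=n$. After a unitary change of basis, $\Sigma=\mathrm{diag}(I_{m-c},\sigma_1,\dots,\sigma_c)$ and the last $c$ rows of $M$ vanish. Put $\rho_k=\tau\sigma_k/(1+\tau\sigma_k)$. By \eqref{gauss}, the row with variance $\sigma_k$ contributes $\prod_j(1-\rho_k)/(1-\rho_kz_j)$ to \eqref{psi} in place of $\prod_jx/(1-\rho z_j)$. Thus Proposition~\ref{prop:det} holds with the stated prefactor and with sequences $\tilde f_i$ determined by
\[
\prod_{k=1}^{c}(1-\rho_kz)\sum_h\tilde f_i(h)\frac{(\rho z)^h}{h!}=\sum_hf_i(h)\frac{(\rho z)^h}{h!},
\]
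where the $f_i$ are defined from \eqref{laguerre} with $a'=m-c-n$ in place of $a$. Equivalently, $f_i^*=\LL(\rho_1\eps)\cdots\LL(\rho_c\eps)\tilde f_i^*$. In particular, the $\tilde f_i$ have the triangular form required in Proposition~\ref{prop:band}.

Put $b=\max\{-a',0\}\le c$. If $b>0$, then $\omega_1=\dots=\omega_b=0$, because $M$ has rank at most $n-b$, and $P^{(-b)}_h(\omega)=\omega^bP^{(b)}_{h-b}(\omega)$ for $h\ge b$. Hence $f_i(h+b)$ is zero for $i\le b$, and for $i>b$ it is the divided difference of $P^{(b)}_h$ at $\omega_{b+1},\dots,\omega_i$. For any $b\ge0$, run \eqref{init} with the parameter $|a'|$ and the nodes $\omega_{b+1},\dots,\omega_n$. Since $\UU(0)$ is the shift, Lemma~\ref{lem:annih} shows that
\[
\UU(q^{(n-b)})\cdots\UU(q^{(1)})\,\UU(0)^b\,\LL(\rho_1\eps)\cdots\LL(\rho_c\eps)\,\tilde f_i^*=0 .
\]
We have $\UU(0)\LL(e)=\UU(e)$ and $\UU(0)\UU(e)=\UU((e_{h+1})_h)\UU(0)$. So $\UU(0)^b\LL(\rho_1\eps)\cdots\LL(\rho_b\eps)$ is the product, over $k=1,\dots,b$, of the matrices $\UU((\rho_k\eps_{h+b-k})_h)$. Move the remaining $c-b\le m-n$ lower factors to the left by $n(c-b)$ sweeps $\qd_0$, and cancel them. The $n$ upper factors that remain define $q^{s,0},\dots,q^{1,0}$, and they satisfy \eqref{annih} for the $\tilde f_i$. The proof of Theorem~\ref{thm:main} now applies.
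\end{proof}

If $\Sigma M=\sigma M$ for another eigenvalue $\sigma$, we apply the corollary to $A_1/\sigma$, with $x$ changed so that $\tau$ becomes $\sigma\tau$.

\section{Numerical computation}
\label{sec:4}
\subsection{Computation of the distribution}
We begin with an example that can be checked by hand. Let $m=n=2$, $p=3$, $(\theta_1,\theta_2)=(2,4)$ and $x=1/2$. Then $\eps=(2,4,6,\dots)$, and \eqref{init} gives $q^{1,0}=(2,\frac72,\frac{34}{7},\dots)$ and $q^{2,0}=(\frac72,\frac{36}{7},\dots)$. From \eqref{array}, $\gamma_{1,1}=7/16$ and $\gamma_{2,0}=63/23$. Thus
\[
\Pr(\ell_1<1/2)=\frac{\exp(-3)}{16}\cdot\frac{23}{16}\cdot\frac{86}{23}=\frac{43}{128}\exp(-3).
\]
The three terms of \eqref{pi} give the same value, $F_0(1+\frac72+\frac78)$.

The only subtractions in Theorem~\ref{thm:main} are $1-x$ and $\theta_i-\theta_{i-1}$, and they involve input data only. This alone does not prevent errors from growing exponentially along the recurrence. We therefore follow the effect of each rounding on a minor, as Koev \cite{koev} did for totally nonnegative matrices.

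We use the standard model without overflow or underflow. Each arithmetic operation returns its exact result times a factor in $[\exp(-u),\exp(u)]$, where $u$ is the unit roundoff. The inputs $x$ and $\theta_i$ and the integers that occur are exact. We count one rounding for the elementary function $F_0$; any further error in it adds to the error in $F_r$. By the \emph{error} of a computed value $\hat y$ of $y>0$, we mean $|\log(\hat y/y)|$. The following lemma is the mixed stability property of Fernando and Parlett \cite{fp}.

\begin{lemma}
\label{lem:mixed}
A computed sweep is equivalent to three steps: perturb the inputs $q_h$ and $e_h$ with errors at most $3u$ and $u$, perform the exact sweep with the same $\delta$, and perturb each output with error at most $2u$.
\end{lemma}
\begin{proof}
With rounding factors $\alpha_h,\beta_h,\lambda_h,\mu_h,\nu_h$, the computed values satisfy $d_0=(q_0+\delta)\alpha_0$ and
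\[
q'_h=(d_h+e_h)\beta_h,\quad w_h=\frac{q_{h+1}\lambda_h}{q'_h},\quad e'_h=e_hw_h\nu_h,\quad d_{h+1}=(d_hw_h\mu_h+\delta)\alpha_{h+1}.
\]
Then \eqref{sweep} holds exactly for $\tilde q_0=q_0$ and
\[
\tilde q_{h+1}=\frac{q_{h+1}\lambda_h\mu_h}{\beta_h},\quad \tilde e_h=\frac{e_h}{\alpha_h},\quad \tilde d_h=\frac{d_h}{\alpha_h},\quad \tilde q'_h=\frac{q'_h}{\alpha_h\beta_h},\quad \tilde w_h=w_h\alpha_h\mu_h,\quad \tilde e'_h=\frac{e'_h\mu_h}{\nu_h}.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:minor}
Let $\hat D_{ij}(t)$ be the exact product of the computed values of $q^{k,j}_h$ over $1\le k\le i$ and $h<t$. Its error as a value of $D_{ij}(t)$ is at most $20s^2tu$.
\end{lemma}
\begin{proof}
A minor of order $t$ of $\UU(q)$ or $\LL(e)$ is zero or a product of at most $t$ entries of $q$ or $e$. A minor of a tridiagonal matrix is zero or a product of off-diagonal entries and principal minors \cite[Chapter II]{gk}. A principal minor of $\UU(q)\LL(e)+\sigma I$ is a sum of principal minors of $\UU(q)\LL(e)$ times powers of $\sigma$. By the Cauchy--Binet formula, every minor of order $t$ of $\UU(q)\LL(e)+\sigma I$ is therefore a polynomial with nonnegative coefficients. Its degree is at most $t$ in each of $q$, $e$ and $\sigma$.

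Let $T$ be a product of matrices of these three types with nonnegative parameters. One more application of the Cauchy--Binet formula gives the following rule.
\begin{quote}
$(*)$ If, in one factor of $T$, one of $q$, $e$ and $\sigma$ is perturbed entrywise with error at most $v$, then $|T|_t$ is perturbed with error at most $tv$.
\end{quote}

The computed shifts $\hat\delta_l$ of $x(\theta_l-\theta_{l-1})$ have error at most $2u$, and zero shifts are exact. The computed $\hat\eps_h$ also have error at most $2u$. Let $\hat\UU_k$ and $\hat\LL_k$ be formed from the computed output of \eqref{init}. For $0\le k\le i$, put
\[
E_k=\Bigl|\prod_{l=k+1}^{i}\{\hat\UU_k\hat\LL_k+(\hat\delta_{k+1}+\dots+\hat\delta_l)I\}\ \hat\UU_k\cdots\hat\UU_1\,\LL(\hat\eps)^j\Bigr|_t .
\]
By \eqref{step}, $E_0$ would equal $D_{ij}(t)$ if the shifts and $\eps$ were exact. By $(*)$, its error is at most $4stu$.

To pass from $E_k$ to $E_{k+1}$, we use Lemma~\ref{lem:mixed}. First perturb the inputs of sweep $k+1$, inside the $i-k$ factors in braces only. Next apply \eqref{step} and drop the unit lower triangular factor on the left. Finally perturb the outputs. By $(*)$, each of the two perturbations contributes at most $4stu$. Hence $E_i$ differs from $E_0$ by an error of at most $8s^2tu$.

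Starting from $E_i$, each of the $ij$ sweeps in the proof of Lemma~\ref{lem:array} replaces one adjacent pair $\UU\LL$ by a pair $\LL\UU$. By Lemma~\ref{lem:mixed} and $(*)$, each contributes at most $8tu$. The final minor is $\hat D_{ij}(t)$, and the total error is at most $(4s+16s^2)tu$.
\end{proof}

\begin{theorem}
\label{thm:error}
Under the conditions of Theorem~\ref{thm:main}, the following hold for every $x$ and $\Omega$, with absolute implied constants.
\begin{enumerate}
\item[(i)] Formula \eqref{main1} gives $\Pr(\ell_1<x)$ in $O(s^2(r+s))$ operations, with error at most $(24s^2r+1)u$.
\item[(ii)] Let $0<\eta\le1/2$ and $\Lambda=s^3(r+1)\log(2/\eta)$, and suppose that $\Lambda u$ is below a sufficiently small absolute constant. Then $\Pr(\ell_1\ge x)$ can be computed in $O(\Lambda)$ operations, with error $O(\eta+\Lambda u)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) There are $s+s^2$ sweeps, each with at most five operations per index. An output with index $h$ depends only on inputs with indices up to $h+1$, and a chain of dependent sweeps has length at most $3s$. Thus sequences of length $r+4s$ suffice. The numerator of the product in \eqref{main1} is $D_{ss}(r)$, to which Lemma~\ref{lem:minor} applies. The denominators, the final operations and $F_0$ add at most $(4sr+1)u$.

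(ii) First compute $\hat F_r$ by (i). If $\hat F_r\le2/3$, return $1-\hat F_r$, which has error $O(s^2(r+1)u)$. Otherwise $\bar F_r\le1/2$. Take $l=1+\lceil\log_2(1/\eta)\rceil$ in Corollary~\ref{cor:trunc}, so that $(1-\eta)\bar F_r\le G\le\bar F_r$. The factors of \eqref{ratio} take $O(s^2(R+s))=O(\Lambda)$ operations.

By \eqref{de} and Lemma~\ref{lem:array},
\[
d_h^{k,k}=\frac{D_{k,k-1}(h+1)\,D_{k-1,k}(h)}{D_{k-1,k-1}(h+1)\,D_{kk}(h)},\qquad
e^{k-1,k}_h=\eps_h\frac{D_{k-1,k-1}(h+2)\,D_{k-1,k}(h)}{D_{k-1,k-1}(h+1)\,D_{k-1,k}(h+1)} .
\]
The identities \eqref{de} use only the multiplications and divisions in \eqref{sweep}. Hence the computed values satisfy the two formulas above, with $\hat D$ in place of $D$, up to $O(h+k)$ roundings. By Lemma~\ref{lem:minor}, every required $\gamma_{k,h}$ has error $O(\Lambda u)$.

Write $G=1-\Pi$ with $\Pi=\prod_\nu(1+\gamma_\nu)^{-1}$. The derivatives $\partial\log G/\partial\log\gamma_\nu$ are nonnegative, and their sum is
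\[
\frac{\Pi}{1-\Pi}\sum_\nu\frac{\gamma_\nu}{1+\gamma_\nu}\le\frac{-\Pi\log\Pi}{1-\Pi}\le1 .
\]
So the errors in the $\gamma_\nu$ cause an error $O(\Lambda u)$ in $G$. Finally, we evaluate $G$ by starting from $g=0$ and repeating $g\leftarrow(g+\gamma_\nu)/(1+\gamma_\nu)$. This map does not increase the error in $g$, so the at most $sR$ steps add at most $3sRu$.
\end{proof}

For instance, let $s=r=50$. The finite series \eqref{pi} has about $10^{29}$ terms. Formula \eqref{main1} needs fewer than $4\times10^6$ operations, and its error in double precision is below $4\times10^{-10}$. Long products should be accumulated with a separate exponent, so that they stay in range.

\begin{remark}
\label{rem:hilbert}
No comparable bound holds when the determinant in \cite{daes} is evaluated from its rounded entries. For $m=n=p$ and $\Omega\to O$, its confluent form is the Hilbert matrix $[1/(i+j-1)]$, up to scaling and ordering of rows and columns. The last diagonal entry of the inverse is $(2s-1)\binom{2s-2}{s-1}^2$. Hence a relative change of $\binom{2s-2}{s-1}^{-2}$ in one entry makes the determinant vanish. Already for $s=16$, this is less than one rounding in double precision.
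\end{remark}

\begin{remark}
For $\Omega=O$, the sum \eqref{pi} reduces to a single Schur polynomial of rectangular shape. Evaluation of Schur polynomials without subtraction was studied by Demmel and Koev \cite{dk}, Fomin et al.\ \cite{fgk} and Chan et al.\ \cite{chan}. The shifted sweeps \eqref{init} are what bring a general $\Omega$ within reach of such methods, and \eqref{main3} does the same for the upper tail.
\end{remark}

\subsection{Computation of the test power}
Consider complex one-way MANOVA with $g$ groups and total sample size $N$, so that $n=g-1$ and $p=N-g$. Under the null hypothesis all shifts vanish, and \eqref{init} has the explicit solution $q^{(i)}_h=h+a+i$. Theorem~\ref{thm:error}(ii) then gives the $p$-value with high relative accuracy however small it is, and the critical value follows by bisection.

At that critical value, parts (i) and (ii) give the type II error probability and the power under any alternative. Since $s\le g-1$ and $r+s\le N$, the former takes $O(g^2N)$ operations. For a fixed number of groups, the cost is thus linear in the sample size, whatever the dimension and the rank of $\Omega$.

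\section*{Conclusion}
We have represented the distribution function of the noncentral complex Roy's statistic as a product of positive factors generated by quotient--difference sweeps. The representation holds for every noncentrality matrix and yields both tails at polynomial cost, with relative error bounds that do not depend on the argument or the alternative. This settles the problem of evaluation under general alternatives raised in \cite{sh}.

The proof relies on the determinantal form of the unitary integral \eqref{hciz}. It does not cover the real case, or unequal covariance matrices with means that are spread over several eigenspaces.

\end{document}
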